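# Thermodynamic Depth of Imperfect Predictors: Sounding the Shallow End of Occam's Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crutchfield and Shalizi showed that states which predict as well as the ε-machine cannot have a smaller *dive*, or state entropy rate. States which predict almost as well can be far shallower, and we determine by how much. For a stationary finite-alphabet process, let $J$ be the information rate of sample futures drawn from the optimal forecasts, $\lambda$ per step. Dive plus $\lambda$ times the lost predictive information is always at least $J$. If the process is ergodic, the infimum of this sum over finite partitions of the past is at most $90J$. This holds at every finite forecast horizon, and at the infinite horizon when the excess entropy is finite.

We then require that states be updated, as the ε-machine's are, from the last state and the last symbol. At horizon $L$ over an alphabet $\mathcal A$, states of dive $v$ can be replaced by such an automaton, equipped with a clock, that has dive $u$ and an added loss of order $Lv\log|\mathcal A|/u$. Examples show that this order is necessary when $u$ and the added loss are small. At the infinite horizon a four-state process rules out any guarantee of this kind.

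## I. Affordable Prediction

Every working model discards something. It lumps together histories whose consequences differ only slightly, and is simpler for doing so. But how much simplicity can a given sacrifice of accuracy buy? Is there a quantity, belonging to the process itself, that sets the exchange rate? And does the economical model still work like a machine, moving from state to state as the data arrive?

Thermodynamic depth gives these questions a definite form. Lloyd and Pagels [1] measured a state's complexity by the entropy of the trajectories leading to it. Crutchfield and Shalizi [2] observed that this depends on the choice of states, and named its growth rate the dive. They considered all partitions of the past, "Occam's pool," and proved that the causal states have the least dive among those that predict optimally; see also Ref. [3]. Their argument uses the fact that an optimal partition refines the causal one. That fact is gone as soon as any information is given up.

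One line of later work studies lossy predictive states [4–6]. It charges for the size of a single state, or for the information it holds. Dive charges for the whole sequence of states, so a large memory that seldom changes is cheap. Another line is causal source coding, begun by Neuhoff and Gilbert [7], where the charge is indeed an entropy rate. Published results there include solutions for memoryless sources [7], at high resolution [8], and for the Wiener process [9], as well as bounds with an additive overhead per step [10–12]. Such an overhead swamps the dive of a shallow model. Moreover, lost predictive information is a relative entropy, which is unbounded and obeys no triangle inequality.

Here we first define the trade-off and the quantity that governs it, and look at two examples. We then extend optimal shallowness to a lower bound on every set of states, and construct partitions showing that the bound is sharp to within an absolute factor, process by process. Finally, we find the worst-case cost of insisting that the states form an automaton.

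## II. Processes and Rivals

Let $\ldots S_{-1}S_0S_1\ldots$ be a stationary process over a finite alphabet $\mathcal A$. Its past is $\overleftarrow S_t=\ldots S_{t-2}S_{t-1}$, its future is $\overrightarrow S_t=S_tS_{t+1}\ldots$, and the first $L$ symbols of that future are $\overrightarrow S_t^{L}$. We write $h[\cdot]$ for entropy rate, $h_\mu=h[S]$, and $\mathbf E=I[\overleftarrow S_0;\overrightarrow S_0]$ for the excess entropy. Logarithms are natural. The causal state $\mathcal S_t$ is the conditional law of the future given the past.

A *rival* is a countable-valued process $R_t$, jointly stationary with $S_t$, with $H[R_0]<\infty$. It receives no hints: given $\overleftarrow S_t$, the states $R_{\le t}$ are independent of $\overrightarrow S_t$. Two kinds matter here.

- A *partition* has $R_t=\eta(\overleftarrow S_t)$ for a fixed function $\eta$. These make up Occam's pool.
- An *automaton* has $R_{t+1}=f(R_t,S_t)$ for a fixed function $f$. It may carry a clock whose phase is independent of the data.

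An ε-machine with finite state entropy is both.

A rival's dive is $v(R)=h[R]$. Its *loss* at horizon $L\le\infty$ is

$$\delta_L(R)=I[\overleftarrow S_0;\overrightarrow S_0^{L}\mid R_0].$$

The prescient rivals of Ref. [2] are the partitions with $\delta_\infty=0$. Putting a price $\lambda>0$ on loss, we want to know

$$\Phi_L(\lambda)=\inf_R\,\big[v(R)+\lambda\,\delta_L(R)\big],$$

where $R$ ranges over finite partitions.

For finite $L$, let $p_t=\Pr(\overrightarrow S_t^{L}=\cdot\mid\overleftarrow S_t)$ be the optimal forecast, and let $D$ denote relative entropy. Then

$$\delta_L(R)=\min_q\ \mathbb E\,D\big(p_0\,\|\,q(R_0)\big),\tag{1}$$

the minimum being attained at $q=\mathbb E[p_0\mid R_0]$.

We use a few standard inequalities. With $\mathrm{TV}$ the total variation distance and $\mathrm{He}(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$,

$$\max\{2\,\mathrm{TV}(p,q)^2,\ \mathrm{He}(p,q)\}\le D(p\|q)\le\sum_a\frac{(p(a)-q(a))^2}{q(a)}.\tag{2}$$

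The Donsker–Varadhan inequality says that, if $Z'$ is a copy of $Z$ independent of $X$, then

$$\mathbb E\,F(X,Z)\le I[X;Z]+\log\mathbb E\,e^{F(X,Z')}.\tag{3}$$

## III. Replicas

Suppose that at each time the optimal forecaster announces a few sample futures in place of its forecast. We call them *replicas*. They are never fed back: the next forecast is again based on the true past.

Formally, put $k=\lceil\lambda\rceil$. For a distribution $p$, let $\tilde p$ draw from $p$ with probability $\lambda/k$ and return a blank otherwise. Then

$$k\,D(\tilde p\|\tilde q)=\lambda\,D(p\|q).\tag{4}$$

Given the whole process, let $Y_t$ consist of $k$ draws from $\tilde p_t$, all draws being independent. The *replica rate* is

$$J_L(\lambda)=\lim_{n\to\infty}\frac1n\,I[p_1\ldots p_n;\,Y_1\ldots Y_n]=h[Y]-H[Y_0\mid p_0].\tag{5}$$

We set $J_\infty=\sup_LJ_L$. The definition involves no search over states.

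When $L=\lambda=1$, the process $Y$ is what probabilists call a decoupled tangent sequence [13], and $J_1(1)=h[Y]-h_\mu$. The replica rate is then the amount by which the forecaster's guesses are more random than the data.

## IV. Two Leaks in the Pool

Consider first a symmetric binary Markov chain that repeats its last symbol with probability $(1+\rho)/2$. For $\rho\ne0$ the causal state is that symbol, so the causal dive tends to $\log2$ as $\rho\to0$. A single state has no dive and loses only $O(\rho^2)$. Here, of course, there was little to predict.

Our second example has more to it. It has two modes, $\mathbf A$ and $\mathbf B$, each carrying a parity $x\in\{0,1\}$. Fix a small $\theta>0$.

- In mode $\mathbf A$, with probability $1-\theta$, it emits a fair bit and adds it to $x$ modulo 2. With probability $\theta(1-\theta)$ it emits $\mathsf r$ and resets $x$ to zero. With probability $\theta^2$ it emits $\mathsf w$ and enters $\mathbf B$.
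- In mode $\mathbf B$, with probability $1-\theta^2$, it emits $\mathsf w$ and waits. Otherwise it announces the parity by emitting $\mathsf e_x$, and returns to $\mathbf A$ with $x=0$.

The modes are equally likely, and the four pairs (mode, parity) are the causal states. Their dive tends to $\frac12\log2$ as $\theta\to0$.

Now merge the two $\mathbf A$ states. The resulting three-state partition changes state with probability $\theta^2$, so its dive is $O(\theta^2\log(1/\theta))$. In mode $\mathbf A$ the parity affects the future only if $\mathsf w$ comes before $\mathsf r$. That event has probability $\theta$ and is independent of the parity. Hence $\delta_\infty\le\frac12\theta\log2$, and

$$v+\delta_\infty=O(\theta).\tag{6}$$

Thus a vanishing loss can remove essentially all of the dive. Notice that the merged states do not form an automaton: on entering $\mathbf B$ they must consult the past to find $x$. We will see that this cannot be avoided.

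## V. The Depth of Occam's Pool

The replica rate governs the trade-off in three senses.

**(i)** For every stationary process, every $1\le L\le\infty$, every $\lambda>0$, and every rival,

$$v(R)+\lambda\,\delta_L(R)\ \ge\ J_L(\lambda).\tag{7}$$

**(ii)** If the process is ergodic, and either $L<\infty$ or $\mathbf E<\infty$, then for every $\lambda>0$,

$$J_L(\lambda)\ \le\ \Phi_L(\lambda)\ \le\ 90\,J_L(\lambda).\tag{8}$$

**(iii)** The factor 90 cannot be replaced by a number below $e/(e-1)$.

We prove (i) in subsection A, (ii) in subsections B–D, and (iii) in subsection E. The restriction on $\mathbf E$ excludes only a degenerate case: if $\mathbf E=\infty$, every rival has $\delta_\infty\ge\mathbf E-H[R_0]=\infty$.

### A. No Rival Undercuts the Replicas

The argument is the usual reference-measure bound on mutual information, as used for instance in Ref. [14]. Take $L$ finite and write $P=(p_1,\ldots,p_n)$. Let $W$ be any discrete variable, hinted or not, and let $q_1,\ldots,q_n$ be forecasts depending on $W$. Draw the replicas independently of $W$ given $P$. Comparing their conditional law with the product of the $\tilde q_t$ and using Eq. (4), we get

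$$I[P;Y_1\ldots Y_n]\le H[W]+I[P;Y_1\ldots Y_n\mid W]\le H[W]+\lambda\sum_t\mathbb E\,D(p_t\|q_t).\tag{9}$$

Take $W=(R_1,\ldots,R_n)$, use Eq. (1), and divide by $n$. This proves Eq. (7) for finite $L$. Since $\delta_\infty\ge\delta_L$, it also holds for $L=\infty$.

Optimal shallowness is a limiting case. By the chain rule,

$$I[P;Y_1\ldots Y_n]\ge I[S_0\ldots S_{n-1};Y_1\ldots Y_n\mid\overleftarrow S_0]\ge n\,I[S_0;Y_1\mid\overleftarrow S_0].$$

Given the past, only finitely many causal states can come next. They differ on words of some finite length, so sufficiently many long replicas tell them apart. By monotone convergence, $I[S_0;Y_1\mid\overleftarrow S_0]$ increases to $H[\mathcal S_1\mid\mathcal S_0]$ as $L$ and the integer $\lambda$ grow. This is the causal dive. By Eq. (7), no rival with $\delta_\infty=0$ has a smaller one.

### B. A Frozen Forecast Lasts Until Something Is Learned

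We build states by simulating the replicas. Simulating them one at a time would cost a constant per step. So we cut them into phrases that each carry an appreciable amount of information, a device borrowed from the compression of interactive protocols [15]. The difficulty is that the state learns nothing until a phrase ends, and must keep forecasting well in the meantime.

For now, forget the process. Let $P=(p_1,\ldots,p_n)$ be any random sequence of distributions on a finite set. Given $P$, let $Y_t\sim p_t$ be independent single draws. Let $N$ be the law of $Y$, and $N_t$ the conditional law of $Y_t$ given $Y_{<t}$. For a sequence $r$ of distributions and a word $y$, write $r(y)=\prod_tr_t(y_t)$.

If $T$ is a stopping time of $Y$ and each $r_t$ depends only on $Y_{<t}$, conditioning term by term gives

$$\mathbb E\log\frac{P(Y_{\le T})}{r(Y_{\le T})}=\mathbb E\sum_{t\le T}D(p_t\|r_t).\tag{10}$$

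In particular, with $i_t=\mathbb E[D(p_t\|N_t)\mid Y_{<t}]$,

$$I\equiv I[P;Y_{\le T}]=\mathbb E\sum_{t\le T}D(p_t\|N_t)=\mathbb E\sum_{t\le T}i_t.\tag{11}$$

*We claim that there are a stopping time $1\le T\le n$ and nonrandom distributions $q_1,\ldots,q_n$ such that*

$$1\le6I+3\Pr(T=n)\tag{12}$$

*and*

$$\Lambda\equiv\mathbb E\sum_{t\le T}D(p_t\|q_t)\le4I+10.5.\tag{13}$$

*The stopping time.* Let $T^*$ be the first $t$ with $i_1+\cdots+i_t>\frac12$, or $n$ if there is none. (On words of probability zero put $i_t=0$.) Since $i_t$ depends only on $Y_{<t}$, the time $T^*-1$ is a stopping time, and Eq. (11) gives $I[P;Y_{<T^*}]\le\frac12$. So for some realization $c=(c_1,\ldots,c_n)$ of $P$, the law of $Y_{<T^*}$ under $c$ has relative entropy at most $\frac12$ from its law under $N$.

Let $T$ be the first $t\ge1$ at which either $t=T^*$ or $N(Y_{\le t})>4c(Y_{\le t})$. The event $F=\{T<T^*\}$ is determined by $Y_{<T^*}$ and satisfies $c(F)\le N(F)/4$. By Eq. (2),

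$$\tfrac34N(F)\le N(F)-c(F)\le\tfrac12 .$$

Hence $\Pr(T=T^*)\ge\frac13$. When $T=T^*<n$ we have $\sum_{t\le T}i_t>\frac12$. Therefore $I\ge\frac12\big(\frac13-\Pr(T=n)\big)$, which is Eq. (12).

*The forecasts.* The sequence $c$ does well before $T$, but it may assign probability zero to the last symbol. We insure against this. Put

$$w_t(a)=\tfrac12\Pr(T=t,\,Y_T=a),\qquad\bar w_t=\sum_aw_t(a),\qquad q_t=(1-\bar w_t)\,c_t+w_t .$$

Since $\sum_t\bar w_t=\frac12$, we have $\prod_t(1-\bar w_t)\ge\frac12$. So $q(Y_{<T})\ge\frac12c(Y_{<T})\ge\frac18N(Y_{<T})$. Also $q_T(Y_T)>0$ almost surely, so $\Lambda$ is finite. By Eq. (10),

$$\Lambda\le I+\log8+\mathbb E\log\frac{N_T(Y_T)}{p_T(Y_T)}+\mathbb E\log\frac{p_T(Y_T)}{q_T(Y_T)}.\tag{14}$$

To bound the first expectation, write $\log_+$ for the positive part of the logarithm and note that

$$\sum_ap_t(a)\log_+\frac{N_t(a)}{4p_t(a)}\le\sum_{a:\,N_t(a)\ge4p_t(a)}\frac{N_t(a)}4\le\mathrm{He}(p_t,N_t)\le D(p_t\|N_t).$$

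Bounding the term at time $T$ by the sum over all $t\le T$, and using Eq. (11), we find

$$\mathbb E\log\frac{N_T(Y_T)}{p_T(Y_T)}\le\log4+I.\tag{15}$$

The second expectation is where unboundedness enters. The idea is that a final symbol much likelier under $p$ than under $q$ must carry information about $P$. Let $Z=(T,Y_T)$, and define

$$B_t=1+\sum_{s\le t}\mathrm{He}(p_s,q_s),\qquad
\varphi(P;t,a)=\frac{\big(\sqrt{p_t(a)}-\sqrt{q_t(a)}\big)^2}{q_t(a)\,B_{t-1}B_t},$$

with $\varphi=0$ where $q_t(a)=0$. We have $\Pr(Z=(t,a))\le2q_t(a)$. So, for every fixed $P$, the following sum telescopes:

$$\sum_z\Pr(Z=z)\,\varphi(P;z)\le2\sum_t\Big(\frac1{B_{t-1}}-\frac1{B_t}\Big)\le2 .$$

Since $I[P;Z]\le I$, Eq. (3) gives $\mathbb E\log(1+\varphi(P;Z))\le I+\log3$. Every $z\ge0$ satisfies $z\le2+2(\sqrt z-1)^2$, and so

$$\frac{p_T(Y_T)}{q_T(Y_T)}\le2B_T^2\,\big(1+\varphi(P;Z)\big).$$

Finally, $\mathbb EB_T\le1+\Lambda$ by Eq. (2). Jensen's inequality now yields

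$$\mathbb E\log\frac{p_T(Y_T)}{q_T(Y_T)}\le\log6+I+2\log(1+\Lambda).\tag{16}$$

Together, Eqs. (14)–(16) say that $\Lambda\le3I+\log192+2\log(1+\Lambda)$. The tangent bound $2\log z\le z/4+2\log8-2$ turns this into $\frac34\Lambda\le3I+7.67$, and Eq. (13) follows.

### C. A Phrase Can Be Drawn Without Looking Ahead

Next we generate the phrase $Y_{\le T}$ from $P$ and an independent random table $U$. *We claim that this can be done so that*

$$H[Y_{\le T}\mid U]\le2I+3.5,\tag{17}$$

*and so that $p_1,\ldots,p_t$ and $U$ determine whether the phrase has ended by time $t$ and, if so, what it is.* Without the timing requirement this is one-shot channel simulation [16,17]. We adapt the ranking argument of Li and El Gamal [17].

List the possible phrases in order of nondecreasing length. Let $P_j$ be the probability of the $j$th given $P$, and put

$$N_j=\mathbb EP_j,\qquad\bar P_j=1-\sum_{l<j}P_l .$$

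Let the $U_j$ be independent and uniform on $[0,1]$. Select the first $j$ for which $U_j\le P_j/\bar P_j$. This selects $j$ with probability $P_j$. It also has the required timing, because phrases of length at most $t$ involve only $p_1,\ldots,p_t$.

Given $U$, the selected index $j$ is determined by the rank $r$ of $U_j/N_j$ among all the numbers $U_l/N_l$. Condition on $P$, $j$, and $U_j$. Each other $U_l$ is either uniform, or uniform above a threshold. In both cases $\Pr(U_l\le z)\le z$, so the conditional mean of $r$ is at most $1+U_j/N_j$. Given only $P$ and $j$, the variable $U_j$ is uniform on $[0,P_j/\bar P_j]$. Hence

$$\mathbb E\log r\le\mathbb E\log\Big(1+\frac{P_j}{2\bar P_jN_j}\Big)
\le\mathbb E\log\frac{P_j}{N_j}+\mathbb E\log\frac1{\bar P_j}+\mathbb E\log\Big(\frac{N_j}{P_j}+\frac12\Big).$$

The first term is $I$. The second is at most $\int_0^1\log(1/z)\,dz=1$. The third is at most $\log\frac32$, since $\mathbb E[N_j/P_j]\le1$. Comparing the law of $r$ with the distribution $6/(\pi^2r^2)$ gives $H[r]\le2\,\mathbb E\log r+\log(\pi^2/6)$, and Eq. (17) follows.

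### D. Some Partition Comes Within a Factor of Ninety

*Joining phrases.* When a phrase ends before time $n$, condition on the symbols drawn so far. The remaining symbols are still independent given the remaining forecasts. So we may repeat subsections B and C under the conditional law, with a fresh table. Continue until time $n$. The pair $(P,Y)$ so produced has the correct joint law.

Let $K=I[P;Y]$. By Eq. (11), the informations of the successive phrases have expected sum $K$. Exactly one phrase ends at $n$, so Eq. (12) bounds the expected number of phrases by $6K+3$. Adding Eqs. (13) and (17) over the phrases,

$$H[Y\mid U]+\sum_{t=1}^n\mathbb E\,D(p_t\|q_t)\le6K+14(6K+3)=90K+42 .$$

Fix a value of $U$ for which the left side is no larger than its average. Let $M_t$ be the list of phrases completed by time $t$. It is now a finite-valued function of $p_1,\ldots,p_t$, and it determines $q_t$.

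*Restoring the price.* Apply this to the sequence of length $kn$ in which each $\tilde p_t$ is repeated $k$ times, and let $M_t$ now denote the list after the $k$ repetitions of $\tilde p_t$. It determines all $k$ forecasts made for $\tilde p_t$. Replacing each of them by $\mathbb E[\tilde p_t\mid M_t]$ can only help. Writing $q_t=\mathbb E[p_t\mid M_t]$, Eq. (4) gives

$$H[M_1\ldots M_n]+\lambda\sum_{t=1}^n\mathbb E\,D(p_t\|q_t)\le90K_n+42.\tag{18}$$

For our process at a finite horizon, $K_n$ is the mutual information in Eq. (5), so $K_n/n\to J_L(\lambda)$.

*Entering the pool.* It remains to make the blocks start at times determined by the past. If the process is periodic, its ε-machine is finite and has zero dive and loss. Otherwise it has words of arbitrarily small positive probability. Choose one, of probability $\theta$, and place a marker at $t$ whenever $\overleftarrow S_t$ ends in it. Let $a_t\ge0$ be the time since the last marker, which is finite by ergodicity.

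Fix an offset $j\in\{0,\ldots,n-1\}$, and call $t$ a *start* if $a_t\equiv j\pmod n$. When $a_t<j$, let $R_t$ be a default state that forecasts uniformly. Otherwise, with $m=1+((a_t-j)\bmod n)$, let

$$R_t=\big(m,\ M_m(p_{t-m+1},\ldots,p_t)\big).$$

This is a finite partition of the past.

For each $t$, imagine running a complete block on $p_t,\ldots,p_{t+n-1}$. Let $\ell_t$ be minus the logarithm of the unconditional probability of its list $M_1\ldots M_n$, and let $d_t$ be its total relative entropy. Both are nonnegative, and $\mathbb E[\ell_0+\lambda d_0]$ is the left side of Eq. (18).

Up to a bounded amount of initial data, a long stretch of $R$ is determined by the markers and by the complete lists at the starts. The default state has probability at most $n\theta$. Therefore

$$v(R)+\lambda\delta_L(R)\le H_2(\theta)+\lambda n\theta L\log|\mathcal A|+\mathbb E\big[\mathbf 1_{\{0\text{ is a start}\}}(\ell_0+\lambda d_0)\big],$$

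where $H_2$ is the binary entropy. Time 0 is a start for exactly one offset. So for some $j$ the last term is at most $(90K_n+42)/n$. Letting $\theta\to0$ and then $n\to\infty$ proves Eq. (8) for finite $L$.

*The infinite horizon.* Let $\mathbf E_L=I[\overleftarrow S_0;\overrightarrow S_0^{L}]$, which increases to $\mathbf E<\infty$. Every partition satisfies

$$\delta_\infty=\mathbf E-I[R_0;\overrightarrow S_0]\le\mathbf E-I[R_0;\overrightarrow S_0^{L}]=\delta_L+\mathbf E-\mathbf E_L .$$

Thus $\Phi_\infty\le90J_L+\lambda(\mathbf E-\mathbf E_L)$. Letting $L\to\infty$ completes the proof of (ii).

As an application, let a finite irreducible stationary Markov chain $X_t$ emit $S_t$ from a distribution $m_{X_t}$ whose entries are all at least $\kappa>0$. Then

$$\mathbb E\,D(m_{X_0}\|p_0)=h_\mu-H[S_0\mid X_0]\le h[X].$$

By Eq. (2), $D(p\|m)\le2\,\mathrm{TV}(p,m)^2/\kappa\le D(m\|p)/\kappa$. Use Eq. (9) with $W=X_1\ldots X_n$, and then Eq. (8), to obtain

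$$\Phi_1(1)\le90\,(1+1/\kappa)\,h[X].$$

So a shallow hidden mechanism with noisy output always has shallow, nearly optimal next-symbol predictors built from the observations alone, however deep its ε-machine may be.

### E. Some Factor Is Needed

Let $b_t$ be independent fair bits and $k\ge1$ an integer. Put $S_t=(b_t,c_t)$, where $c_t$ independently equals $b_{t-1}$ with probability $1/k$ and is blank otherwise. The $k$ replicas reveal $b_{t-1}$ unless all their second coordinates are blank. So

$$J_1(k)=\big(1-(1-1/k)^k\big)\log2 .$$

Every rival has $k\,\delta_1=H[b_{-1}\mid R_0]$. Moreover,

$$n\log2=H[b_0\ldots b_{n-1}]\le H[R_1\ldots R_n]+nH[b_{-1}\mid R_0].$$

Hence $\Phi_1(k)\ge\log2$, and (iii) follows on letting $k\to\infty$.

## VI. The Price of Determinism

The causal states can be updated from the last state and the last symbol, so at exact prescience this convenience is free. The partitions just built, in contrast, look back at the history whenever they please. What does it cost to forbid that? Again there are three statements.

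**(iv)** Let $R$ be a rival for any stationary process, and let $L<\infty$, $0<u\le\log|\mathcal A|$, and $\zeta>0$. Some finite automaton $R'$ has

$$v(R')\le u+\zeta,\qquad\delta_L(R')\le\delta_L(R)+e\,\frac{L\,v(R)\log|\mathcal A|}{u}+\zeta.\tag{19}$$

**(v)** Let $L,d\ge1$ be integers, let $0<u\le1/20$, and let $m\ge L\log(4d)/u$ be an integer. There is an ergodic process on $2d+3$ symbols, with a finite ε-machine, that has a partition $R$ with $\delta_L(R)=0$ and $\frac{\log2}{3m}\le v(R)\le\frac{\log2}{2m}$. Every automaton $R'$ for this process with $v(R')\le u$ has

$$\delta_L(R')\ge\frac1{4000}\,\frac{L\,v(R)\log|\mathcal A|}{u}.\tag{20}$$

**(vi)** For the four-state process of Sec. IV, every automaton has

$$v+\delta_\infty\ge\tfrac12(1-\theta)\log2.\tag{21}$$

By (v), the added loss in (iv) has the right dependence on the horizon, the alphabet, and both dives at once. By (vi) and Eq. (6), nothing like (iv) holds at the infinite horizon.

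### A. An Automaton Can Get By on Glimpses

We let the automaton record a sparse random sample of the data, as in label-efficient prediction [18]. Write $V_t=\overrightarrow S_t^{L}$. Flag each time independently with probability $\beta=u/(L\log|\mathcal A|)\le1/L$. Call a flagged time *isolated* if the $L-1$ times before it are unflagged. Each time is isolated with probability $\gamma=\beta(1-\beta)^{L-1}\ge\beta/e$.

For a fixed pattern of flags and $1\le t\le n$, define

$$g_t=H\big[V_t\mid V_s:\ 1\le s\le t-L,\ s\text{ flagged}\big].$$

Isolated times are at least $L$ apart. If $\mathcal I$ is the set of them in $\{1,\ldots,n\}$, the chain rule gives

$$\sum_{t\in\mathcal I}g_t\le H[V_t:t\in\mathcal I]\le H[R_1\ldots R_n]+|\mathcal I|\,H[V_0\mid R_0].$$

Whether $t$ is isolated is independent of the flags that determine $g_t$. Averaging over patterns therefore gives

$$\mathbb E\,\frac1n\sum_{t=1}^ng_t\le H[V_0\mid R_0]+\frac{H[R_1\ldots R_n]}{\gamma n}.$$

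The $g_t$ are nonnegative and bounded, and the fraction of flagged times concentrates at $\beta$. So, for large $n$, some pattern meets this bound and has flag density $\beta$, both to within arbitrarily small errors.

Give the automaton a clock of period $n$ with a uniform, independent phase. It stores the symbols lying in the flagged windows, and clears its store when the clock wraps around. Its dive is at most $L\beta\log|\mathcal A|+\zeta=u+\zeta$. At clock time $t$ it holds every window on which $g_t$ is conditioned. Subtracting $H[V_0\mid\overleftarrow S_0]$ from the last display gives Eq. (19).

### B. Sometimes No Automaton Does Much Better

An automaton must decide what to notice before it sees the symbol, and it pays for whatever it notices. In state $R'_t$ it divides the alphabet into cells according to the value of $f(R'_t,\cdot)$. Let $G_t$ be the entropy of this division under the true next-symbol law. Then

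$$v(R')=H[R'_1\mid R'_{\le0}]\ge H[R'_1\mid R'_{\le0},\overleftarrow S_0]=\mathbb EG_0.\tag{22}$$

We call a step *forgetful* if $f(R'_t,0)=f(R'_t,1)$.

*The process.* Put $\Delta^2=\log(4d)/(800mu)$. Our assumptions give $L\Delta^2\le1/800$ and $L\le m/20$. The process consists of independent cycles of length $n=2dm+L\le3dm$, with a uniformly random phase. Each cycle has three stages.

1. Emit $d$ groups of $m$ fair bits. Let $x_i=\pm1$ record the parity of group $i$.
2. Emit $L$ blanks.
3. Emit $dm$ independent symbols $(i,b)\in\{1,\ldots,d\}\times\{\pm1\}$, each with probability $(1+\Delta bx_i)/2d$.

The last stage uses Paninski's family [19]. We treat it by flipping one coordinate at a time, as in lower bounds for inference under communication constraints [20].

Let $R$ record the phase and, during stages 2 and 3, the vector $x$. The blanks hide stage 3 from any forecast made in stage 1. So $\delta_L(R)=0$, and $v(R)=d\log2/n$ lies in the stated range.

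Now take an automaton with $v(R')\le u$, and condition on the phase from here on. By Eq. (22),

$$\sum_{s\text{ in a cycle}}\mathbb EG_s\le nu\le3dmu.\tag{23}$$

Fix a time $t$ whose length-$L$ window lies in stage 3, and fix $0\le j<L$. Let $Z$ consist of the automaton's states from the start of the cycle through $t$, followed by $S_t,\ldots,S_{t+j-1}$. The first of these states is independent of the cycle's symbols, because there are no hints. We will show that $Z$ leaves much of $x$ unknown.

Given $x$, factor the law of $Z$ as $Q_xK_x$, where $Q_x$ is the law of the states through the end of stage 1 and $K_x$ is the kernel for the rest. Let $x^i$ be $x$ with coordinate $i$ flipped. Then

$$\mathrm{TV}(Q_xK_x,\,Q_{x^i}K_{x^i})\le\mathrm{TV}(Q_x,Q_{x^i})+\mathrm{TV}(Q_xK_x,\,Q_xK_{x^i}).\tag{24}$$

*Parities are expensive.* If group $i$ contains a forgetful step, flip the bit at the first one. This involution preserves probabilities and states, and exchanges $x$ with $x^i$. So the first term on the right of Eq. (24) is at most the probability, given $x$, that group $i$ has no forgetful step. Such a group contributes $m\log2$ to $\sum_sG_s$. By Eq. (23), the first term averages, over $x$ and $i$, to at most $3u/\log2<0.22$.

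*Samples are expensive.* Suppose a step in stage 3 divides the $2d$ symbols into $k$ cells. Every symbol has probability at least $1/4d$. Flipping $x_i$ changes the probability of a cell $C$ only if $C$ contains exactly one of $(i,\pm1)$. The change is then $\pm\Delta/d$, and this happens for at most $|C|$ values of $i$. Let $D_i$ be the relative entropy between the laws of the cell under $x$ and under $x^i$. By Eq. (2),

$$\sum_iD_i\le\sum_C|C|\,\frac{(\Delta/d)^2}{|C|/4d}=\frac{4k\Delta^2}d.\tag{25}$$

The sum vanishes when $k=1$, so it is always at most $8(k-1)\Delta^2/d$. On the other hand, at least $k-1$ cells have probability in $[1/4d,1/2]$. On that interval $-z\log z\ge\log(4d)/4d$, so $G_s\ge(k-1)\log(4d)/4d$. Hence

$$\sum_iD_i\le\frac{32\Delta^2}{\log4d}\,G_s .$$

Each raw symbol in $Z$ contributes at most $8\Delta^2$, by Eq. (25) with $k=2d$. The chain rule and Eq. (23) now give

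$$\frac1d\sum_i\mathbb E\,D(Q_xK_x\,\|\,Q_xK_{x^i})\le\frac{96\,mu\,\Delta^2}{\log4d}+8L\Delta^2\le0.13 .$$

By Eq. (2) and Jensen's inequality, the last term of Eq. (24) averages to at most $\sqrt{0.065}<0.26$.

*Ignorance is costly.* The left side of Eq. (24) therefore averages to less than $\frac12$. Its mean over $x$ equals $\mathbb E|y_i|$, where $y_i$ is the conditional mean of $x_i$ given $Z$ and the other coordinates. Consequently

$$\frac1d\sum_i\mathbb E\,\mathrm{Var}(x_i\mid Z)\ge\frac1d\sum_i\mathbb E(1-y_i^2)\ge\frac12 .$$

Let $\hat x=\mathbb E[x\mid R'_t,S_t\ldots S_{t+j-1}]$, which is a function of $Z$. Applying Eq. (2) to the sign $b$, for each index $i$, gives

$$I[x;S_{t+j}\mid R'_t,S_t\ldots S_{t+j-1}]\ge\frac{\Delta^2}{2d}\sum_i\mathbb E(x_i-\hat x_i)^2\ge\frac{\Delta^2}4 .$$

Summing over $j$, the loss at time $t$ is at least $L\Delta^2/4$. Such times make up a fraction $(dm-L+1)/n\ge2/5$ of the cycle, and telling the automaton the phase only lowers its loss. So

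$$\delta_L(R')\ge\frac{L\Delta^2}{10}=\frac{L\log4d}{8000\,mu}.$$

Since $1/m\ge2v(R)/\log2$ and $\log(2d+3)\le1.2\log4d$, Eq. (20) follows.

For a simple reading, take $L=d=1$ and $u=m^{-1/2}$ with $m\ge400$. A partition achieves $v+\delta_1=O(1/m)$, while every automaton has $v+\delta_1=\Omega(1/\sqrt m)$. By (iv), no larger order of gap is possible on a fixed alphabet. For next-symbol prediction, then, the worst-case price of determinism is a square root.

### C. With the Whole Future at Stake, Glimpses Fail

Return to the four-state process and take any automaton $R$. Let $\beta$ be the probability, given mode $\mathbf A$, that a step is not forgetful. Such a step has $G_t\ge(1-\theta)\log2$, as one sees by conditioning on whether the symbol is a bit. By Eq. (22),

$$v\ge\tfrac12\,\beta\,(1-\theta)\log2 .$$

Given mode $\mathbf A$, with probability $(1-\beta)(1-\theta)$ the previous step was forgetful and emitted a bit. In that case the parity is uniform and independent of the automaton's state. Hence

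$$H[x\mid R_0,\mathbf A]\ge(1-\beta)(1-\theta)\log2 .$$

The decision to enter $\mathbf B$, and the time since spent there, are independent of the parity and state held just before entry. The current state is a function of that earlier state and that time. So $H[x\mid R_0,\mathbf B]\ge H[x\mid R_0,\mathbf A]$. In mode $\mathbf B$ both the past and the future determine $x$, and therefore

$$\delta_\infty\ge\tfrac12H[x\mid R_0,\mathbf B]\ge\tfrac12(1-\beta)(1-\theta)\log2 .$$

Adding the two bounds gives Eq. (21). As $\theta\to0$, the ε-machine is asymptotically the best automaton for this process, although a three-state partition has almost no dive and almost no loss.

## VII. Conclusion

Optimal shallowness is the endpoint of a trade-off. At a finite price for lost information, the causal dive can greatly overstate what a good predictor needs. We showed that the replica rate is a lower bound for every rival. For ergodic processes, at finite horizons or with finite excess entropy, it is also attained in Occam's pool to within a factor of 90. No strengthening of the lower bound can gain more than that factor on any such process. The best universal constant lies between $e/(e-1)$ and 90, and we have not determined it.

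Determinism does not survive the approximation. The ε-machine is at once the shallowest prescient partition and an automaton. Once some loss is allowed, automata of dive $u$ can fall behind partitions of dive $v$ by a loss of order $Lv\log|\mathcal A|/u$, and by no more. When the whole future counts, they can forfeit essentially the entire saving.
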